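# THIRTY-SIX SINE NEURONS REALIZE EVERY CLOSED SURFACE UP TO ISOTOPY: LIMITS OF TOPOLOGY CERTIFICATES FOR NEURAL FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CertINR certifies that compression preserves the topology of a neural surface when, among other conditions, the error gradient stays below the reference gradient. One might expect small networks to permit a weaker condition, because they seem to have few topologies available. We show that, with unrestricted real weights, they have all of them. Every smooth closed surface in $\mathbb R^3$, with any genus, knotting, linking and nesting, is ambient isotopic to the entire zero set in the cube of a 3–24–12–1 sine network. One hidden layer of 7,098 neurons also suffices, so sums of a bounded number of plane waves are topologically universal. Two limits on certification follow. First, at a larger fixed width, one hidden layer supports any finite list of surfaces through output heads whose certified distances are arbitrarily small. Second, if the error gradient may exceed the reference gradient by any factor above one, an arbitrarily small error with 7,099 neurons can create any surface inside a small cube. These results concern isotopy type. They give neither geometric accuracy nor a bound on weight precision.

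## 1 INTRODUCTION

Sinusoidal networks (SIRENs) often represent a shape as the zero set of a scalar field (Sitzmann et al., 2020). CertINR (Anonymous, 2026) compresses such networks under a certified uniform error. Its Theorem 8 also certifies topology, provided that a lower bound $m$ on the reference gradient and an upper bound $\kappa$ on the error gradient satisfy $\kappa<m$ near the surface. This check is left unresolved in 7 of its 27 experiments, on networks with only 353 parameters.

The small size suggests a way to improve the theorem. CertINR's own example shows that one sine can add zeros when $\kappa>m$, but it does not show how complicated the new surface can be. For activations such as tanh, size alone bounds topological complexity. It is therefore natural to ask whether a small architecture and a small certified error restrict the surfaces that compression can produce.

We show that they do not. We make three contributions, all for unrestricted real weights in dimension three:

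**Topological universality at fixed size.** A sine network with 36 hidden neurons and 409 parameters realizes every closed surface, with no additional components in the domain. So does a sum of 7,098 plane waves (Section 4).

**Arbitrary topology within one certificate.** At a fixed width, arbitrarily small changes to the output head can switch among any finite list of surfaces. The width does not depend on the list (Section 5).

**Complete failure past the gradient gap.** For an exact signed distance field and any ratio $\kappa/m>1$, an error of fixed size can insert any surface as a union of components of the decoded zero set (Section 5).

## 2 RELATED WORK

Fewnomial theory bounds the topology of a zero set by the size of its defining formula, provided sines have bounded arguments (Khovanskii, 1991). It yields weight-independent Betti number bounds for tanh and related activations (Bianchini & Scarselli, 2014; Gharesifard, 2026). High-frequency sines evidently produce many repeated features. Our result is that the features can be prescribed freely. Nodal components of arbitrary topology occur for solutions of elliptic equations (Enciso & Peralta-Salas, 2013; Canzani & Sarnak, 2019), but those approximation arguments do not bound the number of waves.

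Fixed-size networks with both sine and arcsine approximate every continuous function on a cube (Yarotsky, 2021). This property does not control isotopy type, and it fails for our one-layer family. Yarotsky (2023) shows that sums of boundedly many sines cannot fit arbitrary data even on a long arithmetic progression, although they can on rationally independent points.

The closest result we know concerns parametrized curves. Soret & Ville (2016) realize every knot with four cosines. Like Koseleff & Pecker (2011), they choose crossings by Kronecker's theorem. We borrow this device, together with the idea of perturbing a sinusoid to obtain rational independence. For implicit surfaces we must also control whole disks and exclude all unwanted zeros. We know of no earlier realization of all closed surfaces with a bounded number of waves or sine neurons.

## 3 PROBLEM SETUP

A sine network computes $h_0=x$, $h_\ell=\sin(A_\ell h_{\ell-1}+a_\ell)$ and $f=A_{L+1}h_L+a_{L+1}$. The last affine map is its *head*. With $L=1$, each neuron is a plane wave. The domain is $\Omega=[-1,1]^3$.

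A *surface* is a nonempty compact smooth surface embedded in $\mathbb R^3$, without boundary and possibly disconnected. A smooth field $f$ **realizes** $\Sigma$ on a cube $Q$ if:

- $f$ has no zero on $\partial Q$;
- $\nabla f\ne0$ at every zero in $Q$;
- $Q\cap f^{-1}(0)$ is ambient isotopic to $\Sigma$ in $\mathbb R^3$.

We use three standard facts.

**(F1)** A smooth path of fields with no boundary zero and no critical zero has isotopic zero sets. In particular, realization persists under small $C^1$ perturbations.

**(F2)** Regular neighborhoods of finite complexes in $\mathbb R^3$ are unique up to ambient isotopy, and collapses do not change them (Rourke & Sanderson, 1972, Chapter 3; Hirsch, 1962). We write $\mathcal N(X)$ for a smooth regular neighborhood of $X$.

**(F3)** If $z_1,\dots,z_q$ are linearly independent over $\mathbb Q$, then $\{(\omega z_j)_j:\omega\in\mathbb R\}$ is dense modulo $2\pi$ (Kronecker's theorem).

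## 4 CONSTRUCTION

We start from a periodic surface and edit it along thin disks. Each disk lies in a plane of its own, so a few frequencies can store the positions of all disks.

### 4.1 GRID SURFACES

Consider the cubical grid with vertices $2\pi\{1,\dots,k\}^3$.

**Lemma 1** (Grid form). *For every surface $\Sigma$ and all large $k$, the grid has a subcomplex $X$ of dimension at most two that contains every vertex and has $\partial\mathcal N(X)$ isotopic to $\Sigma$.*

*Proof.* See Appendix A. □

Let $P(x)=\cos x_1+\cos x_2+\cos x_3$. Its critical points are the centers of the vertices, edges, faces and cubes of the infinite grid, with values $3,1,-1,-3$. The region $\{P\ge0\}$ is a regular neighborhood of the grid lines. To obtain $\mathcal N(X)$, we must cut the edges missing from $X$ and fill the faces of $X$.

We call the centers of these edges and faces *sites*. An edge site $c$ has sign $\sigma_c=-1$, and its *axis* is the edge direction. A face site has sign $\sigma_c=+1$, and its axis is the face normal.

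### 4.2 INDEPENDENT PLANES

Fix $0<\delta<1$. A smooth function $S$ is *$\delta$-admissible* on $[z_1,z_q]$ if:

- its zeros there are $z_1<\dots<z_q$, all simple and all within $\delta$ of $\pi\mathbb Z$;
- $z_1$ and $z_q$ lie within $\delta$ of $\pi$ and $(2k+1)\pi$, respectively;
- at least $k^2$ zeros lie within $\delta$ of each of $2\pi,3\pi,\dots,2k\pi$.

Two sines suffice to produce such zeros with no rational relation among them. Put
$$S_{M,\alpha}(t)=\sin(Mt+\alpha)-A\sin t,\qquad A=1/\sin\delta>1.\tag{1}$$

**Lemma 2** (Independent zeros). *There are open intervals $I,I'$ such that, on $I\times I'$, the zeros of $S_{M,\alpha}$ in $[\pi/2,(2k+\frac32)\pi]$ are analytic functions $z_1(M,\alpha)<\dots<z_q(M,\alpha)$, and $S_{M,\alpha}$ is $\delta$-admissible on $[z_1,z_q]$. For every $J$ and almost every $(M,\alpha_1,\dots,\alpha_J)\in I\times(I')^J$, the $qJ$ numbers $z_j(M,\alpha_\nu)$ are linearly independent over $\mathbb Q$.*

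*Proof.* See Appendix B. □

### 4.3 THIN DISKS

Let $S$ be $\delta$-admissible and set $Q=[z_1,z_q]^3$. The *sheet* $(i,j)$ is $Q\cap\{x_i=z_j\}$. We give each sheet an amplitude $a_{ij}$ and a center $c_{ij}$, using $\Gamma=100k^2$:

- Each site $c$ with axis $i$ receives its own sheet with $|z_j-c_i|\le\delta$. It has $a_{ij}=\sigma_c$ and $c_{ij}=c$. There are enough sheets, since at most $k^2$ sites share both $i$ and $c_i$.
- The six boundary sheets have $a_{ij}=-\Gamma$.
- All other sheets are *unused* and have $a_{ij}=0$.

In the last two cases, $c_{ij}$ is the center of the grid. Let $r_{ij}(x)$ be the distance from $x$ to $c_{ij}$ with coordinate $i$ omitted.

With $\gamma=1/100$, parameters $\lambda,K>0$ and nine frequencies $\omega_{il}$, define
$$E_i=\Gamma\sin(\omega_{ii}x_i),\qquad W_i=\frac2{\lambda^2}\sum_{l\ne i}\bigl(1-\cos(\lambda x_l-\omega_{il}x_i)\bigr),\tag{2}$$
$$R_i=K\,S(x_i)^2+\gamma+W_i,\qquad F=P+\sum_{i=1}^3\frac{E_i}{R_i}.\tag{3}$$

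We call $(\lambda,\omega)$ *$\delta$-accurate* if, on every sheet $(i,j)$, the functions $E_i-a_{ij}$ and $W_i-r_{ij}^2$ and their first derivatives along the sheet have magnitude at most $\delta$.

Such parameters exist whenever the $z_j$ are rationally independent. First choose $\lambda$ small, using the convergence $2\lambda^{-2}(1-\cos\lambda y)\to y^2$ in $C^1$ on bounded sets. Then use (F3) to approximate, modulo $2\pi$ and for all $j$,
$$\omega_{ii}z_j\approx\arcsin(a_{ij}/\Gamma),\qquad \omega_{il}z_j\approx\lambda\,(c_{ij})_l\quad(l\ne i).\tag{4}$$
Between sheets, $E_i$ and $W_i$ oscillate without control. The term $KS^2$ suppresses their effect there.

**Proposition 3** (Disk editing). *For each $k$ there is $\delta_k>0$ with the following property. If $\delta\le\delta_k$, $S$ is $\delta$-admissible and $(\lambda,\omega)$ is $\delta$-accurate, then $F$ realizes $\partial\mathcal N(X)$ on $Q$ for all large $K$.*

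*Proof.* See Appendix C. □

### 4.4 NETWORK SIZE

Since $R_i\ge\gamma>0$, clearing denominators preserves the zero set and its regularity:
$$f=P R_1R_2R_3+E_1R_2R_3+E_2R_1R_3+E_3R_1R_2.\tag{5}$$
The size of this formula does not depend on the surface.

**Theorem 4** (Topological universality). *Every surface is realized on $\Omega$ by a sine network with one hidden layer of at most 7,098 neurons. It is also realized by a 3–24–12–1 sine network.*

*Proof.* See Appendix D.1. □

## 5 COMPRESSION AND GEOMETRIC LIMITS

**Head repair.** CertINR adjusts the head while holding the hidden layers fixed. For two networks that share one hidden layer of width $n$ and the output bias, its spectral certificate is
$$\|\widehat f-f\|_\infty\le U_{\rm global}=\sqrt n\,\|\widehat A_2-A_2\|_2.$$
A small value of this certificate leaves the topology unrestricted.

**Theorem 5** (All topologies within one certificate). *Let $\Sigma_1,\dots,\Sigma_J$ be surfaces and let $\varepsilon>0$. There are one hidden layer of width at most 184,512 and $J$ heads, giving fields $f_1,\dots,f_J$, such that:*

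1. *$f_\nu$ realizes $\Sigma_\nu$ on $\Omega$ for every $\nu$, and $\sup_\Omega|f_1|=1$;*
2. *every pair satisfies $U_{\rm global}\le\varepsilon$ and $\sup_\Omega\|\nabla f_\nu-\nabla f_{\nu'}\|_2\le\varepsilon$.*

*Proof.* See Appendix D.2. □

**Signed distance fields.** The fields in Theorem 5 have very small gradients on parts of their zero sets. The next result applies to any regular reference, but controls the decoded zero set only locally.

**Theorem 6** (Failure past the gradient gap). *Let $f$ be smooth near an interior point $x_0$ of $\Omega$, with $f(x_0)=0$ and $\|\nabla f(x_0)\|_2=m_0>0$. For every surface $\Sigma$ and all $\varepsilon,\eta>0$, there is a sum $g$ of at most 7,099 plane waves with*
$$\sup_{\mathbb R^3}|g|\le\varepsilon,\qquad\sup_{\mathbb R^3}\|\nabla g\|_2\le(1+\eta)m_0,$$
*such that $f+g$ realizes $\Sigma$ on a small cube centered at $x_0$.*

*Proof.* See Appendix D.3. □

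For an exact signed distance field, $m=m_0=1$. CertINR's theorem then preserves the isotopy type for small errors with $\kappa<1$. For every $\kappa>1$, any surface can appear among the decoded components.

## 6 DISCUSSION AND CONCLUSION

The gradient gap cannot be relaxed by any constant factor in exchange for a bound on the size of the error network, once that bound reaches 7,099 neurons. Beyond the gap, not even a weaker conclusion survives, such as bounded genus or absence of knots. Any such conclusion needs further information, for example a bound on the frequencies.

The construction has limits. It stores the surface in large frequencies. The weights can be dyadic rationals by (F1), but we do not bound their length, and we make no claim about FP32 or trained networks. The fields of Theorem 4 are not distance fields, and their zero sets need not lie near the prescribed surface. Theorem 6 does not control components outside its cube. The smallest universal size and the extension to higher dimensions remain open.

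## REFERENCES

Anonymous. CertINR: Certified verification and compression of implicit neural fields. Submission to ICLR 2027, 2026.

M. Bianchini and F. Scarselli. On the complexity of neural network classifiers: A comparison between shallow and deep architectures. *IEEE Trans. Neural Netw. Learn. Syst.*, 25, 2014.

M. Boege, G. Hinojosa, and A. Verjovsky. Any smooth knot $\mathbb S^n\hookrightarrow\mathbb R^{n+2}$ is isotopic to a cubic knot contained in the canonical scaffolding of $\mathbb R^{n+2}$. *Rev. Mat. Complut.*, 24, 2011.

Y. Canzani and P. Sarnak. Topology and nesting of the zero set components of monochromatic random waves. *Comm. Pure Appl. Math.*, 72, 2019.

A. Enciso and D. Peralta-Salas. Submanifolds that are level sets of solutions to a second-order elliptic PDE. *Adv. Math.*, 249, 2013.

B. Gharesifard. On the topology of neural network superlevel sets. arXiv:2603.02973, 2026.

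M. W. Hirsch. Smooth regular neighborhoods. *Ann. of Math.*, 76, 1962.

A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

P.-V. Koseleff and D. Pecker. Chebyshev knots. *J. Knot Theory Ramifications*, 20, 2011.

C. P. Rourke and B. J. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

V. Sitzmann, J. Martel, A. Bergman, D. Lindell, and G. Wetzstein. Implicit neural representations with periodic activation functions. In *NeurIPS*, 2020.

M. Soret and M. Ville. Lissajous and Fourier knots. *J. Knot Theory Ramifications*, 25, 2016.

D. Yarotsky. Elementary superexpressive activations. In *ICML*, 2021. arXiv:2102.10911.

D. Yarotsky. Structure of universal formulas. In *NeurIPS*, 2023. arXiv:2311.03910.

## APPENDIX OVERVIEW

| Appendix | Contents |
|---|---|
| A | Reduction of a surface to a grid complex |
| B | Rational independence of the planes |
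| C | Topology of the edited field |
| D | Neuron counts and compression limits |

## A PROOF OF LEMMA 1

Cubical approximation is known (see Boege et al., 2011). We prove the form needed here.

Place $\Sigma$ inside the open unit cube and rescale the grid to fill that cube, with step $h=1/(k-1)$. Color the components of $\mathbb R^3\setminus\Sigma$ alternately. The closure of the color class omitting infinity is a compact solid $V$ with $\partial V=\Sigma$. Choose a smooth $\varphi$ that is positive inside $V$, negative outside, and has unit gradient near $\Sigma$.

Let $Y$ be the union of the grid cubes contained in $V$. Its closed $\ell^\infty$-neighborhood $Y^+$ of radius $h/4$ is a regular neighborhood. Let $u$ be the convolution of $\mathbf 1_{Y^+}$ with a standard mollifier of radius $h/20$. On any ball of radius $h/10$, this indicator is monotone in each coordinate. Hence $1/2$ is a regular value of $u$, and $\{u\ge1/2\}$ is $Y^+$ with its corners rounded.

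Consider $(1-\tau)(u-\frac12)+\tau\varphi$ for $0\le\tau\le1$. Its zeros lie within $3h$ of $\Sigma$, since elsewhere $u-\frac12$ and $\varphi$ have the same sign. For small $h$, each zero has a signed coordinate direction $e$ with $\partial_e\varphi\ge1/2$ on the surrounding ball of radius $10h$. Translating a nearby cube of $Y$ by $he$ therefore gives another cube of $Y$. Thus $\partial_eu\ge0$ at the zero, and the zero is regular when $\tau>0$. By (F1), $\Sigma$ is isotopic to $\partial\mathcal N(Y)$.

Now repeatedly collapse a highest remaining cube through its top face, which is free. This leaves a complex of dimension at most two. While some grid vertex is missing, add an edge from the complex to a missing vertex. Each addition reverses a collapse, so (F2) completes the proof. □

## B PROOF OF LEMMA 2

**Admissibility.** A zero satisfies $|\sin t|\le\sin\delta$, so it lies within $\delta$ of $\pi\mathbb Z$. Where $|A\sin t|<1$, the function $S_{M,\alpha}$ changes sign between consecutive extrema of $\sin(Mt+\alpha)$. A large $M$ therefore gives at least $k^2$ zeros near each multiple of $\pi$.

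At a zero, $\partial_tS$ and $\partial_\alpha S$ cannot both vanish. That would give $\cos(Mt+\alpha)=\cos t=0$ and hence $A=1$. By parametric transversality, all zeros are simple for almost every $\alpha$. The endpoints of the stated interval are not zeros, so the implicit function theorem supplies $I$ and $I'$.

**Independence.** We claim that $\sum_j\xi_j\,\partial_\alpha z_j\equiv0$ on $I\times I'$, with constant $\xi_j$, forces $\xi=0$. Suppose otherwise, and retain only the $n\ge1$ indices with $\xi_j\ne0$.

Implicit differentiation of (1) gives $\partial_Mz_j=z_j\,\partial_\alpha z_j$. Thus $p_r=\frac1r\sum_j\xi_jz_j^r$ satisfies $\partial_Mp_r=\partial_\alpha p_{r+1}$, and
$$\partial_\alpha^r p_r=\partial_M^{r-1}\partial_\alpha p_1=0\qquad(r\ge1).$$
Fix $M$. Every moment $\mu_r=\sum_j\xi_jz_j^r$ is then a polynomial in $\alpha$.

Write $\prod_j(\zeta-z_j)=\zeta^n+\sum_{b<n}d_b\zeta^b$. Its coefficients solve
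$$\sum_{b<n}\mu_{a+b}\,d_b=-\mu_{a+n}\qquad(0\le a<n).$$
The determinant of this system is $\prod_j\xi_j\prod_{j<l}(z_j-z_l)^2\ne0$. Hence each $d_b$ is rational in $\alpha$, and each retained $z=z_j$ is algebraic in $\alpha$.

The function $z$ is nonconstant, because $\sin(Mz+\alpha)=A\sin z$. Differentiating this identity in $\alpha$ and squaring gives
$$A^2\bigl(z'^2-(Mz'+1)^2\bigr)\sin^2z=A^2z'^2-(Mz'+1)^2.$$
If the factor in parentheses on the left vanishes identically, then $(A^2-1)z'^2\equiv0$, a contradiction. Otherwise $\sin^2z$ is algebraic in $\alpha$, and hence in $z$. This is impossible because $\sin^2$ is transcendental. The claim follows.

Consequently, no nontrivial integer combination of the functions $z_j(M,\alpha_\nu)$ vanishes identically: differentiate it in each $\alpha_\nu$. Each such combination is analytic and so vanishes only on a null set. There are countably many combinations. □

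## C PROOF OF PROPOSITION 3

Constants in $O(\delta)$ depend only on $k$. We fix a small $\delta$, together with $S,\lambda,\omega$, and then let $K$ grow. We first build a model field whose topology is visible, and then deform $F$ to it.

### C.1 GRID ESTIMATES

Every site is at distance at least $\pi-\delta$ from $\partial Q$. Distinct sites of equal sign are at least $\pi\sqrt2>4.44$ apart. Sites of opposite sign are at least $\pi\sqrt3>5.44$ apart. Indeed, the only smaller distance between an edge center and a face center is $\pi$. It occurs when the edge belongs to the face, and all edges of a face of $X$ lie in $X$.

Consider the plane through a site $c$ normal to its axis. Let $y,y'$ be coordinates on it centered at $c$, and let $r^2=y^2+y'^2$. Convexity of $t\mapsto\cos\sqrt t$ on $[0,\pi^2]$ gives
$$-\sigma_cP=\cos y+\cos y'-1\le\cos r\qquad(r\le\pi).\tag{6}$$
The points with $r\le\pi$ and $-\sigma_cP\ge0$ form a disk contained in $r\le\pi/2$. At an edge site, it is a cross-section of the edge tube. At a face site, it spans the opening of the face.

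The ratio $(1-\cos r)/r^2$ decreases on $(0,2]$ and exceeds $0.35$ at $r=2$. The arithmetic–geometric mean inequality therefore gives
$$\cos r-\frac1{\gamma+r^2}\le1+0.35\gamma-2\sqrt{0.35}<-0.179\qquad(r\le2).\tag{7}$$

### C.2 A MODEL FIELD

Choose a smooth nondecreasing $\vartheta$ with $\vartheta'\le3$ that equals $\pi l$ within $2\delta$ of each $\pi l$, and equals the identity farther than $4\delta$ from $\pi\mathbb Z$. Put $\widetilde P=\sum_i\cos\vartheta(x_i)$. Because sine vanishes on $\pi\mathbb Z$, we have $\|\widetilde P-P\|_{C^1}=O(\delta)$. Thus $\{\widetilde P\ge0\}$ is still a regular neighborhood of the grid lines, with the same disks up to a small perturbation.

For large $K$, the set $\{|S|\le K^{-1/4}\}$ in $[z_1,z_q]$ consists of short intervals $I_j\ni z_j$ on which $S$ is monotone. We call $\{x_i\in I_j\}$ the *slab* of sheet $(i,j)$.

Let $\psi$ be smooth and even, equal to one on $[0,\frac12]$, positive and nonincreasing on $[0,1)$, and zero on $[1,\infty)$. Set $\psi_j=\psi(K^{1/4}S)$ on $I_j$ and $\psi_j=0$ elsewhere. For a site sheet, let $\chi_{ij}\in[0,1]$ be a smooth function of $r_{ij}$ that equals one for $r_{ij}\le2$ and zero for $r_{ij}\ge2.1$. For other sheets, set $\chi_{ij}=1$. Define
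$$G=\widetilde P+\sum_{i,j}\frac{a_{ij}\,\chi_{ij}\,\psi_j(x_i)}{KS(x_i)^2+\gamma+r_{ij}^2}.\tag{8}$$

Each site term is supported within $2.1+2\delta$ of its site. These supports are pairwise disjoint and miss the boundary slabs, so we can examine them separately.

In the slab of a site $c$ with axis $i$, the field $\widetilde P$ does not depend on $x_i$. Off the disk of $c$, but within the support, $\widetilde P$ already has sign $\sigma_c$, and the correction changes no sign. Over the disk, the correction at $x_i=z_j$ exceeds $|\widetilde P|$ in magnitude, by (6) and (7). Its magnitude decreases strictly to zero toward both ends of the slab. Hence, over each point of the disk, $G$ has sign $\sigma_c$ on one interval around $z_j$, with continuously varying endpoints.

An edge term therefore removes a product neighborhood of its disk, cutting the edge tube. A face term adds such a neighborhood, attaching a 2-handle along the face.

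On a boundary sheet, $\gamma+r_{ij}^2\le20k^2$, so its term is at most $-5$. The same argument shows that the boundary terms cut off the tubes that would reach $\partial Q$. Where two boundary slabs meet, $\widetilde P\le-1$ and no sign changes.

The set $\{G\ge0\}$ thus consists of a ball for each vertex, a 1-handle for each edge of $X$, and a 2-handle for each face of $X$, all in standard position. It is $\mathcal N(X)$.

### C.3 THE DEFORMATION

For $0\le\tau\le1$, write
$$u_\tau=\tau F+(1-\tau)G=\tau P+(1-\tau)\widetilde P+T_1+T_2+T_3,$$
where $T_i$ collects the fractions indexed by $i$. By (F1), it suffices to exclude boundary zeros and critical zeros for large $K$.

**Boundary zeros.** On a boundary sheet, its own term is at most $-5+O(\delta)$. Each of the other two terms is:

- $o(1)$ outside its slabs;
- $O(\delta)$ in an unused slab;
- negative in a boundary slab;
- at most $\frac14+O(\delta)$ in a site slab, since $r>2$ there.

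Hence $u_\tau\le3-5+\frac12+O(\delta)+o(1)<0$.

**Limits of critical zeros.** Suppose critical zeros exist along a sequence $K\to\infty$. Pass to a subsequence on which the points converge to $x$, the parameters converge to $\tau$, and the values of $\sqrt K\,S$ at their $i$th coordinates converge to $s_i\in[-\infty,\infty]$. For each axis $i$, one of the following holds.

(a) $S(x_i)\ne0$. Then $T_i$ and its whole gradient tend to zero. We call the axis *free*.

(b) $x_i=z_j$, and either $s_i$ is infinite or the sheet is unused. In the limit, $T_i$ and its derivatives in the other two directions are $O(\delta)$.

(c) $x_i=z_j$, the sheet is used, and $s_i$ is finite and nonzero. Then
$$\frac{\partial_iT_i}{\sqrt K}\to-2s_iS'(z_j)\left[\frac{\tau E_i}{(s_i^2+\gamma+W_i)^2}+\frac{(1-\tau)a_{ij}\chi_{ij}}{(s_i^2+\gamma+r_{ij}^2)^2}\right].$$
All other contributions to $\partial_iu_\tau$ stay bounded, so the bracket vanishes. Since $E_i$ has the sign of $a_{ij}$, this forces $\tau=0$ and $\chi_{ij}(x)=0$. Also $\nabla\chi_{ij}(x)=0$, because $\chi_{ij}\ge0$. The conclusion of (b) therefore holds again.

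(d) $x_i=z_j$, the sheet is used, and $s_i=0$. We call the sheet *live*.

The boundary estimate excludes live boundary sheets. Thus every live sheet belongs to a site $c$, whose plane passes within $\delta$ of $x$. Accuracy gives
$$0=P(x)+\sum_{c\ \rm live}\frac{\sigma_c\,\bigl(\tau+(1-\tau)\chi_c\bigr)}{\gamma+r_c^2}+O(\delta).\tag{9}$$
The sum has at most three terms. The identity obtained by differentiating the displayed terms along a free axis also holds, again with error $O(\delta)$. We rule out three cases.

*Some live site has $r_c\le2$.* Then $\chi_c=1$. Live sites of opposite sign contribute at most $2/3.44^2+O(\delta)<0.17+O(\delta)$ in magnitude. Multiply (9) by $-\sigma_c$. Equations (6) and (7) give $0\le-0.179+0.17+O(\delta)$, which is false for small $\delta$.

*Some live site has $2<r_c\le2.1$.* Dropping the terms of sign $\sigma_c$ gives $0\le\cos2+2/3.3^2+O(\delta)<-0.2+O(\delta)$, which is again false.

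*Every live site has $r_c>2.1$.* This includes the case of no live site. Each term of the sum has magnitude at most $2.1^{-2}<0.23$, and derivatives at most $2\cdot2.1^{-3}<0.22$. If axis $i$ is free, at most two sites are live, so $|\sin x_i|\le0.44+O(\delta)$. If it is not free, $|\sin x_i|\le\delta$. All three cosines therefore have magnitude at least $0.89$, and
$$|P(x)|\ge2(0.89)-1=0.78.$$
But (9) gives $|P(x)|\le0.69+O(\delta)$, a contradiction. □

## D NETWORK SIZE AND COMPRESSION LIMITS

### D.1 PROOF OF THEOREM 4

Choose $X$ by Lemma 1, choose $S=S_{M,\alpha}$ by Lemma 2, and choose accurate parameters by (4). By Proposition 3, the field (5) realizes $\Sigma$ on $Q$. The affine map from $\Omega$ to $Q$ is absorbed into the first layer.

**One hidden layer.** The function $S^2$ is a constant plus four sinusoids, with frequencies $2M$, $2$ and $M\pm1$. Each $R_i$ is therefore a constant plus six plane waves, or a sum of 13 complex exponentials. A plane wave times a real sum of $n$ exponentials is a sum of at most $n$ plane waves. Hence (5) needs at most
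$$3\cdot13^3+3\cdot13^2=7{,}098$$
neurons.

**Two hidden layers.** The first layer computes the 18 waves in the $R_i$, the three waves in $P$, and the three waves in the $E_i$. In $C^1(Q)$,
$$f=\lim_{t\to0}\frac1t\Bigl[(1+tP)\prod_i(R_i+tE_i)-\prod_iR_i\Bigr].$$
Every factor is an affine function of these 24 neurons. For such functions $y_1,\dots,y_n$, we have $h^{-n}\prod_a\sin(hy_a)\to\prod_ay_a$ in $C^1$ as $h\to0$. A product of $n$ sines is a linear combination of $2^{n-1}$ sines or cosines of signed sums of their arguments. The two products thus need $8+4=12$ neurons in the second layer. Choose $t$ small, then $h$ small, and apply (F1). □

### D.2 PROOF OF THEOREM 5

Use the same $k$ and $\delta\le\delta_k$ for all surfaces. By Lemma 2, choose $M$ and $\alpha_1,\dots,\alpha_J$ in fixed compact subintervals of $I$ and $I'$ so that all $z_j(M,\alpha_\nu)$ are rationally independent. The $\alpha_\nu$ can lie within any prescribed distance $\Delta>0$ of each other.

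Next choose $e_0,e_1$ within $\delta$ of $\pi$ and $(2k+1)\pi$, keeping the enlarged collection independent. Set
$$S_\nu(t)=S_{M,\alpha_\nu}(t)\,\sin\frac{\pi(t-e_0)}{e_1-e_0}.$$
Each $S_\nu$ is $\delta$-admissible on the common interval $[e_0,e_1]$. Label its sheets for $\Sigma_\nu$. Different $S_\nu$ share only the boundary sheets, where the labels agree. By (F3), one choice of $(\lambda,\omega)$ is therefore accurate for all $\nu$. For large $K$, the field (5) built from $S_\nu$ realizes $\Sigma_\nu$ on $[e_0,e_1]^3$.

Each $R_i$ now has at most $9\cdot3+4=31$ exponentials, whose frequencies depend on neither $\nu$ nor $K$. Using one sine and one cosine per frequency gives a common hidden layer of width at most
$$2\,(3\cdot31^3+3\cdot31^2)=184{,}512.$$

Divide each field by $K^3$. As $K\to\infty$ with this layer fixed, its head converges to the head of $P\prod_iS_\nu(x_i)^2$. These limit fields do not involve $\lambda$ or $\omega$. Their heads and gradients differ by $O(\Delta)$, and their supremum norms have a positive lower bound independent of $\Delta$. Choose $\Delta$ small, then $\lambda$ and $\omega$, and then $K$ large. Finally, rescale the cube to $\Omega$ and divide all fields by the supremum norm of the first. □

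### D.3 PROOF OF THEOREM 6

Let $h$ be a sum of at most 7,098 plane waves realizing $\Sigma$ on $\Omega$. Both $h$ and $\nabla h$ are bounded on $\mathbb R^3$. With $v=\nabla f(x_0)/m_0$, define
$$g_0(x)=-\frac\varepsilon2\sin\Bigl(\frac{2m_0}{\varepsilon}\,v\cdot(x-x_0)\Bigr),\qquad g(x)=g_0(x)+t^{3/2}\,h\Bigl(\frac{x-x_0}t\Bigr).$$
Then $|g|\le\varepsilon/2+O(t^{3/2})$ and $\|\nabla g\|_2\le m_0+O(t^{1/2})$ everywhere. Both required bounds hold for small $t$.

The field $f+g_0$ has zero value and zero gradient at $x_0$. Taylor's theorem gives
$$t^{-3/2}(f+g)(x_0+ty)=h(y)+O(t^{1/2})\quad\text{in }C^1(\Omega).$$
By (F1), $f+g$ realizes $\Sigma$ on $x_0+t\Omega$ for small $t$. □
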